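# A capacity threshold for estimating Radon-Nikodym derivatives of Cox processes with smooth strong mixing intensities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Papangelou intensity of a Cox process is a Radon-Nikodym derivative of two mean measures. It is also the best reconstruction of the hidden intensity from the observed points. We determine how many replicates are needed to estimate it when each replicate has of the order of $T$ points. The intensities, divided by $T$, lie in a known Hölder ball of smoothness $s$ on $[0,1]^d$, are bounded away from zero, and have an otherwise arbitrary law. They form a stationary strong mixing sequence, given which the $n$ replicates are independent.

As $T\to\infty$ there is a sharp threshold at $\log n\sim\Gamma_T$, where $\Gamma_T\asymp T^{d/(2s+d)}$ is the Shannon capacity of the ball under Poisson observation. Below the threshold, the sample does not improve the order of the minimax risk. Above it, under any polynomial mixing rate, the risk is smaller than every power of $1/T$. For the law of the process the same threshold holds with no condition on the mixing rate.

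For mixing coefficients $O(l^{-2s/d})$ we also bound both risks from above and below, for all $n$ and $T$. The bounds have the form $\min\{1,\exp(cT^{d/(2s+d)})\,n^{-2s/(2s+d)}\}$, up to normalization and the value of $c$.

AMS Classification: 62G05, 62G20, 62C12, 60G55

## 1 Introduction

Many estimation problems for point processes amount to estimating $d\mu/d\nu$, where $\nu$ and $\mu$ are the means of two observable random measures $\xi$ and $\eta$. Bensaïd, Oliveira [2] proved pointwise consistency and asymptotic normality of histograms in this setting, for strong mixing samples. One of their motivating problems is the estimation of Palm distributions. For Cox processes it was studied by Karr [12] and Crétois [6], and Karr's purpose was to reconstruct a hidden intensity whose law is unknown. In this problem the derivative is a function of a whole point pattern, so its number of variables grows with the number of points. We ask how large the sample must then be, and how much dependence it may have.

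For a single Poisson count this is the empirical Bayes problem of Robbins [19], whose minimax regret for bounded priors is of order $n^{-1}(\log n/\log\log n)^2$ (Polyanskiy, Wu [18]). For $k$ counts, Jana, Polyanskiy, Teh, Wu [11] obtain an upper bound with the logarithmic factor raised to the power $k+1$, which excludes fine discretizations. For finite mixtures of smooth product densities with a fixed number of factors, one-dimensional rates up to logarithms are due to Vandermeulen, Ledent [21] and Chhor, Klopp, Tsybakov [4]. Here the mixture is arbitrary and the number of factors tends to infinity. The role of the capacity is suggested by the theory of channel resolvability of Han, Verdú [10], which concerns the approximation of a known output law. We know of no earlier determination of the critical sample size for our problem.

Let $\mathbf S=[0,1]^d$, $s>0$ and $L>1$. Let $\|\cdot\|_{C^s}$ be the maximum of the sup norms of the derivatives of order at most $\ell=\lceil s\rceil-1$ and of the $(s-\ell)$-Hölder constants of those of order $\ell$. Put
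$$\mathcal H=\{\lambda:\ \lambda\ge 1/L,\ \|\lambda\|_{C^s}\le L\}.$$
Let $\mathcal N$ be the space of finite point patterns $\omega$ in $\mathbf S$, and let $|\omega|$ be the number of points. For $T\ge1$, let $\pi$ be the Poisson law with constant intensity $T$. The Poisson law with intensity $T\lambda$, and its mixture under a probability $G$ on $\mathcal H$, have $\pi$-densities
$$p_\lambda(\omega)=e^{-T\int(\lambda-1)}\prod_{x\in\omega}\lambda(x),\qquad p_G=\int p_\lambda\,G(d\lambda).$$
Let $\Lambda$ have law $G$ and, given $\Lambda$, let $N$ have density $p_\Lambda$. On $\mathbf S\times\mathcal N$ define
$$\xi=dx\otimes\delta_N,\qquad \eta=\frac1T\sum_{x\in N}\delta_{(x,N-\delta_x)}.$$
By the Mecke formula their means satisfy $\mu\ll\nu$, with
$$f_G(x,\omega)=\frac{d\mu}{d\nu}(x,\omega)=\frac{p_G(\omega+\delta_x)}{p_G(\omega)}=\mathrm E\big(\Lambda(x)\mid N=\omega\big).\tag{1}$$
These objects have the following interpretations.

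- Conditional intensity: $Tf_G$ is the Papangelou intensity of $N$.
- State estimation: the squared $L^2(\nu)$ error $\|\widehat f-f_G\|_\nu^2$ is the excess of $\mathrm E\|\widehat f(\cdot,N)-\Lambda\|_2^2$ over the smallest value attainable when $G$ is known.
- Palm distributions: the reduced Palm distribution at $x$ has density $p_{G,x}=p_G(\cdot+\delta_x)/\mathrm E\Lambda(x)$.

We observe $N_1,\dots,N_n$, which are independent given a stationary strong mixing sequence of intensities with marginal law $G$. Let $R_f$ be the minimax risk for $f_G$ in squared $L^2(\nu)$ error. Let $R_p\in[0,2]$ be the minimax risk for $p_G$ in squared Hellinger distance. With $D$ the Kullback-Leibler divergence, put
$$\rho=\frac{2s}{2s+d},\qquad m=T^{d/(2s+d)},\qquad \mathcal I(G)=\int D(p_\lambda\|p_G)\,G(d\lambda),\qquad \Gamma_T=\sup_G\mathcal I(G).\tag{2}$$
Smoothing the pattern $N$ itself, with no sample at all, gives $R_f\le CT^{-\rho}$. Our main result, Theorem 4.3, says the following as $T\to\infty$ with $\theta\in(0,1)$ fixed.

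- If $\log n\le(1-\theta)\Gamma_T$, then $R_p\to2$ and $R_f$ remains of order $T^{-\rho}$, even for independent samples.
- If $\log n\ge(1+\theta)\Gamma_T$, then $R_p\to0$ under any fixed mixing rate. Under any polynomial rate, $R_p$ and $R_f$ are smaller than every power of $1/T$.

For mixing coefficients $O(l^{-2s/d})$, Theorem 5.1 shows that, for all $n,T\ge1$, both $R_p$ and $T^\rho R_f$ lie between
$$c\min\{1,e^{cm}n^{-\rho}\}\quad\text{and}\quad C\min\{1,e^{Cm}n^{-\rho}\}.\tag{3}$$
Thus the exponent $\rho$ of a single Poisson intensity persists for patterns with $o((\log n)^{1+2s/d})$ points, and there is no logarithmic loss in $n$. The mixing exponent $2s/d$ cannot be lowered.

Our estimators use $s$, $L$ and $T$. They are selected from finite nets and are not computationally efficient.

## 2 Assumptions and auxiliary results

Fix a sequence $a_l\ge0$, independent of $T$, with $a_l\to0$. We assume:

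**(A1)** $(\Lambda_i)_{i\in\mathbb Z}$ is strictly stationary, with values in $\mathcal H$ and marginal law $G$;

**(A2)** its strong mixing coefficients satisfy $\alpha_l\le a_l$, $l\ge1$;

**(A3)** given this sequence, $N_1,\dots,N_n$ are independent with densities $p_{\Lambda_1},\dots,p_{\Lambda_n}$.

For a weight $w$ on $\mathcal N$ put $h_w^2(p,q)=\int w(\sqrt p-\sqrt q)^2d\pi$. We write $h$ if $w=1$ and $h_A$ if $w=\mathbb I_A$. The risks are
$$R_p=\inf_{\widehat p}\sup \mathrm E\,h^2(\widehat p,p_G),\qquad R_f=\inf_{\widehat f}\sup\mathrm E\|\widehat f-f_G\|_\nu^2,$$
where $\widehat p$ is a probability density and the suprema run over all models satisfying **(A1)**-**(A3)**. These include the independent ones.

Positive constants $c,C$ may change from line to line and, unless indicated, depend only on $d,s,L$. We put
$$\gamma=d/s,\qquad \varepsilon_T=T^{-\rho/2},\qquad W(\omega)=e^{|\omega|/T},\qquad \overline p=\frac1n\sum_{i=1}^np_{\Lambda_i},$$
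so that $T\varepsilon_T^2=\varepsilon_T^{-\gamma}=m$. Expectation under $p_\lambda$ is written $\mathrm E_\lambda$. The logarithm of the $\varepsilon$-covering number of a set $\mathcal A$ is written $H(\varepsilon,\mathcal A)$.

We use four standard facts on Poisson processes (see Last, Penrose [15]). The Mecke formula gives
$$\iint g(\omega+\delta_x)\,dx\,d\pi=\int\frac{|\omega|}T\,g\,d\pi.\tag{4}$$
The formula for $p_\lambda$ makes sense for complex $\lambda$. For bounded complex $v$ and real $r$, with $|1+v|$ bounded away from zero if $r<0$,
$$\mathrm E_\lambda\left|\frac{p_{\lambda(1+v)}}{p_\lambda}\right|^r=\exp\Big(T\int\lambda\,\big(|1+v|^r-1-r\,\mathrm{Re}\,v\big)\Big).\tag{5}$$
For $\lambda,\lambda'\in\mathcal H$,
$$\int\sqrt{p_\lambda p_{\lambda'}}\,d\pi=e^{-T\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2/2}\le e^{-cT\|\lambda-\lambda'\|_2^2}.\tag{6}$$
The Poincaré inequality states that, for square integrable $g$,
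$$\mathrm{Var}_\lambda\, g(N)\le T\,\mathrm E_\lambda\int\big(g(N+\delta_x)-g(N)\big)^2\lambda(x)\,dx.\tag{7}$$
Note also that $\mathrm E_\lambda W^4\le \exp(L(e^4-1))$ and $|\log p_G|\le C(T+|\omega|)$. The last bound justifies the passages to the limit and the differentiations under integral signs below.

Let $\widetilde\lambda(N)$ be the projection estimator built from $N/T$ on piecewise polynomials of degree $\ell$, over $\lceil m^{1/d}\rceil^d$ equal cubes. Its squared bias and integrated variance are at most $C\varepsilon_T^2$. By (1),
$$\|\widetilde\lambda-f_G\|_\nu^2+\mathrm E\|f_G(\cdot,N)-\Lambda\|_2^2=\mathrm E\|\widetilde\lambda(N)-\Lambda\|_2^2\le C\varepsilon_T^2.\tag{8}$$

By Kolmogorov, Tikhomirov [14], $H(\varepsilon,\mathcal H)\le C\varepsilon^{-\gamma}$ in the sup norm. We fix a Borel partition $\mathcal H_1,\dots,\mathcal H_K$ of $\mathcal H$ into cells of diameter at most $\varepsilon_T$, with $K\le e^{Cm}$. We choose $\lambda_i\in\mathcal H_i$ and put $p^\circ=K^{-1}\sum_ip_{\lambda_i}$.

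**Lemma 2.1** *If $G$ and $G'$ are carried by the same cell $\mathcal H_i$, then*
$$\mathrm E_{\lambda_i}(p_{\lambda_i}/p_G)^4\le e^{Cm},\qquad\int Wp_G^2/p_{G'}\,d\pi\le e^{Cm}.$$
*In particular, $\int Wp_\lambda^2/p^\circ\,d\pi\le e^{Cm}$ for all $\lambda\in\mathcal H$.*

Proof : By convexity it is enough to treat point masses. Apply (5) with $r=\pm4$, $\|v\|_\infty\le L\varepsilon_T$ and $L^{-2}\le1+v\le L^2$. The factor $W$ is removed by the Cauchy-Schwarz inequality. ■

Mixing will be used only through the next inequality.

**Lemma 2.2 (Dehling, Philipp [7])** *Let $U,V$ be bounded random vectors in a separable Hilbert space, measurable with respect to two $\sigma$-algebras with strong mixing coefficient $\alpha$. Then*
$$|\mathrm E\langle U,V\rangle-\langle \mathrm EU,\mathrm EV\rangle|\le10\,\alpha\,\|U\|_\infty\|V\|_\infty.$$

For $q\ge0$ define $f[q](x,\omega)=\min\{L,\,q(\omega+\delta_x)/q(\omega)\}$, taken as zero when $q(\omega)=0$.

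**Lemma 2.3** *With $g=(\sqrt q-\sqrt{p_G})^2$,*
$$p_G(\omega)\big(f[q]-f_G\big)^2(x,\omega)\le8L\big(g(\omega+\delta_x)+Lg(\omega)\big).\tag{9}$$
*Consequently $\|f[q]-f_G\|_\nu^2\le C\int(1+|\omega|/T)\,g\,d\pi$.*

Proof : Let $u,v$ be the square roots of $p_G(\omega+\delta_x)$ and $p_G(\omega)$, and let $u',v'$ be those for $q$. Then $u\le\sqrt L\,v$. Considering separately the cases $v'=0$, $u'\le\sqrt L\,v'$ and $u'>\sqrt L\,v'$, we find
$$|v\sqrt{f[q]}-u|\le|u'-u|+\sqrt L\,|v'-v|.$$
Since $|f[q]-f_G|\le2\sqrt L\,|\sqrt{f[q]}-\sqrt{f_G}|$, this gives (9). The last assertion follows from (4). ■

The next lemma is a version of the selection by robust tests of Birgé [3] and Baraud [1].

**Lemma 2.4** *Let $A\subset\mathcal N$ be measurable and let $\mathcal Q$ be a finite set of positive densities. There is an estimator $\widehat q\in\mathcal Q$ such that, conditionally on the intensities,*
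$$\mathrm E\,h_A^2(\widehat q,\overline p)\le C\Big(\min_{q\in\mathcal Q}h_A^2(q,\overline p)+\frac{\log|\mathcal Q|}n\Big).$$

Proof : For $q,q'\in\mathcal Q$ put
$$\psi=\mathbb I_A\frac{q'-q}{q'+q},\qquad S(q,q')=\frac1n\sum_{i=1}^n\psi(N_i)-\frac12\int_A(q'-q)\,d\pi.$$
Let $\widehat q$ minimize $\max_{q'}S(\cdot,q')$. Now fix the $q$ for which $\delta=h_A(q,\overline p)$ is smallest, and put $\Delta(q')=\int\psi^2(q+q')\,d\pi\ge h_A^2(q,q')$. Then
$$\mathrm ES(q,q')=-\frac\Delta2+\int\psi(\overline p-q)\,d\pi\le-\frac\Delta2+\delta(2\sqrt\Delta+\delta)\le-\frac\Delta4+5\delta^2,$$
and $\int\psi^2\overline p\,d\pi\le2\Delta+2\delta^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathrm E\exp\Big(\frac n{16}\big(S(q,q')+\Delta(q')/8\big)\Big)\le e^{6n\delta^2/16}.$$
Hence $Z=\max_{q'}(S(q,q')+\Delta(q')/8)$ satisfies $\mathrm EZ\le6\delta^2+16n^{-1}\log|\mathcal Q|$. By the antisymmetry of $S$ and the choice of $\widehat q$,
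$$\Delta(\widehat q)/8-Z\le S(\widehat q,q)\le\max_{q'}S(q,q')\le Z.$$
So $h_A^2(q,\widehat q)\le16Z$, and the triangle inequality concludes. ■

For the lower bounds, split $\mathbf S$ into the halves $\mathbf S_1=\{x_1<1/2\}$ and $\mathbf S_2$. Fix a nonzero $C^\infty$ function $\varphi$ supported inside the unit cube. The *bumps of order $k$* on a half are the copies $\varphi_I$ of $\kappa k^{-s}\varphi$, rescaled to the cubes $I$ of side $1/(2k)$ that tile it. They have disjoint supports, and $\|\varphi_I\|_2^2\asymp\kappa^2k^{-2s-d}$.

We fix $\kappa=\kappa(d,s,L)$ small. Then $1+\sum\sigma_I\varphi_I\in\mathcal H$ whenever $|\sigma_I|\le1$, even if the orders differ on the two halves. On $\mathbf S_1$ we always take $k=\lceil m^{1/d}\rceil$. That half then carries between $m$ and $Cm$ bumps, each of squared norm of order $1/T$.

**Lemma 2.5** *There are $J\ge ce^{cm}$ sums $g_1,\dots,g_J$ of signed bumps on $\mathbf S_1$, and a rule based only on the points in $\mathbf S_1$ which, under $p_{1+g_i}$, identifies $i$ with probability at least $15/16$. Moreover, $cm-C\le\Gamma_T\le Cm$.*

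Proof : For $m\ge8$, the Varshamov-Gilbert lemma (see [20]) gives at least $2^{m/8}$ such sums with $T\|g_i-g_j\|_2^2\ge cm$. By (6), maximum likelihood among $J$ of them errs with probability at most $(J-1)e^{-cm}$. Take $J=\lceil c'e^{c'm}\rceil$, with $c'$ so small that this error is at most $1/16$ and that $J=1$ for $m<8$.

The lower bound on $\Gamma_T$ follows from Fano's inequality. For the upper bound, as in Yang, Barron [22], use $\mathcal I(G)\le\sup_\lambda D(p_\lambda\|p^\circ)$ and Lemma 2.1. ■

## 3 Convergence of the estimators

Taking convex hulls can greatly increase entropy. We first show that it does not increase its order for holomorphic images of Hölder balls. The use of Cauchy estimates on polydiscs follows Cohen, DeVore [5], who studied Kolmogorov widths. We also use Maurey's lemma (see [16]): the convex hull of $k$ points of the unit ball of $L^4$ has $\delta$-entropy at most $C\delta^{-2}\log k$, for $\delta\le1$.

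Call a map $F$, from the bounded complex Borel functions on $\mathbf S$ to a complex $L^4$ space, *entire* if it is bounded on bounded sets and holomorphic on every finite dimensional subspace. Such a map is continuous, by Cauchy's estimate.

**Theorem 3.1** *Let $M\ge1$ be an integer, and let $E_j$, $j\ge0$, be real linear spaces of bounded Borel functions with $\dim E_j\le M2^{jd}$. Put*
$$\mathcal K=\Big\{\sum_{j\ge0}2^{-js}v_j:\ v_j\in E_j,\ \|v_j\|_\infty\le1\Big\}.$$
*There are $R$ and $C$, depending only on $d$ and $s$, such that every entire $F$ with $\|F(u)\|_4\le B$ for $\|u\|_\infty\le R$ satisfies*
$$H\big(\varepsilon,\overline{\mathrm{conv}}\,F(\mathcal K)\big)\le e^{CM}(B/\varepsilon)^{d/s},\qquad\varepsilon>0.$$

Proof : Take $B=1$, and set
$$\vartheta=\min(1,\gamma/12),\qquad \chi=\vartheta s/4,\qquad A=2^{1+1/\gamma},\qquad R=2A\Big(1+\sum_{j\ge0}2^{-\chi j}\Big).$$
By continuity it is enough to consider finite sums in $\mathcal K$. For these we have the absolutely convergent expansion
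$$F\Big(\sum_j z_jv_j\Big)=\sum_{\mathbf r}z^{\mathbf r}F_{\mathbf r}(v),$$
over finitely supported multi-indices. Here $F_{\mathbf r}$ is a polynomial, homogeneous of degree $r_j$ in $v_j$. Write
$$|\mathbf r|=\sum_j r_j,\qquad\langle\mathbf r\rangle=\sum_j jr_j,\qquad b_{\mathbf r}=\prod_j\binom{M+r_j-1}{r_j}.$$
Let $\mathcal C_{\mathbf r}$ be the convex hull of the values of $2^{-s\langle\mathbf r\rangle}F_{\mathbf r}$ on the product of the real unit balls. We must cover the Minkowski sum of the $\mathcal C_{\mathbf r}$. The set $\mathcal C_0$ is a point, and all the others contain $0$.

*One multi-index.* For $\mathbf r\ne0$, let $j$ be the largest index with $r_j>0$. Let $\mathbf k$ be obtained from $\mathbf r$ by lowering $r_j$ by one. Apply Cauchy's estimate with $|z_j|=A$ and $|z_i|=A2^{-\chi i}$ for $i<j$. For complex $v_i$ of norm at most 2, it gives
$$2^{-s\langle\mathbf r\rangle}\|F_{\mathbf r}(v)\|_4\le\varrho:=\sigma_{\mathbf k}2^{-sj},\qquad\text{where }\ \sigma_{\mathbf k}=A^{-|\mathbf k|}2^{-(s-\chi)\langle\mathbf k\rangle}.$$

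We bound $H(\delta\varrho,\mathcal C_{\mathbf r})$, for $0<\delta\le1$, in two ways. First, the number of monomials of $F_{\mathbf r}$ is at most
$$\prod_i\binom{M2^{id}+r_i-1}{r_i}\le2^{d\langle\mathbf r\rangle}b_{\mathbf r}\le Mb_{\mathbf k}2^{d\langle\mathbf k\rangle+dj}.$$
The volume bound and $\log(3/\delta)\le C\delta^{-\gamma/4}$ therefore give
$$H(\delta\varrho,\mathcal C_{\mathbf r})\le CMb_{\mathbf k}2^{d\langle\mathbf k\rangle+dj}\delta^{-\gamma/4}.$$
Second, by Cauchy's estimate again, $2^{-s\langle\mathbf r\rangle}F_{\mathbf r}$ is $\varrho$-Lipschitz on the unit ball of $E_0\times\dots\times E_j$ with the maximum norm. This space has dimension at most $2M2^{dj}$. Maurey's lemma, applied to the image of a $\delta/2$-net, gives
$$H(\delta\varrho,\mathcal C_{\mathbf r})\le CM2^{dj}\delta^{-3}.$$
The geometric mean of the two bounds, with weights $1-\vartheta$ and $\vartheta$, yields
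$$H(\delta\varrho,\mathcal C_{\mathbf r})\le H_{\mathbf k}2^{dj}\delta^{-\gamma/2},\qquad H_{\mathbf k}=CMb_{\mathbf k}2^{(1-\vartheta)d\langle\mathbf k\rangle}.\tag{10}$$

*Summation over $j$.* Let $\mathcal D_{\mathbf k}$ be the sum of the $\mathcal C_{\mathbf r}$ having a given $\mathbf k$. For $t>0$ put $x_j=\sigma_{\mathbf k}2^{-sj}/t$. If $x_j\le1$, approximate $\mathcal C_{\mathbf r}$ by $0$, with error $tx_j$. If $x_j>1$, use (10) with $\delta=x_j^{-3/2}$. The error is then $tx_j^{-1/2}$, and the entropy is at most $H_{\mathbf k}(\sigma_{\mathbf k}/t)^\gamma x_j^{-\gamma/4}$. All three sums over $j$ are geometric, so after rescaling $t$,
$$H(t,\mathcal D_{\mathbf k})\le CH_{\mathbf k}(\sigma_{\mathbf k}/t)^\gamma,\qquad t>0.$$

*Summation over $\mathbf k$.* Take $t_{\mathbf k}=c\,\varepsilon\,2^{-|\mathbf k|-\chi\langle\mathbf k\rangle}$, with $c=\prod_j(1-2^{-1-\chi j})$, so that $\sum t_{\mathbf k}=\varepsilon$. Since $(2/A)^\gamma=1/2$ and $2\chi\gamma=\vartheta d/2$, the total entropy is at most
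$$CM\varepsilon^{-\gamma}\sum_{\mathbf k}b_{\mathbf k}2^{-|\mathbf k|-\vartheta d\langle\mathbf k\rangle/2}=CM\varepsilon^{-\gamma}\prod_{j\ge0}\big(1-2^{-1-\vartheta dj/2}\big)^{-M}\le e^{CM}\varepsilon^{-\gamma}.\qquad■$$

**Corollary 3.2** *For every $\varepsilon>0$, the set of all densities $p_G$ contains an $\varepsilon$-net $\mathcal Q(\varepsilon)$ for $h_W$ with $\log|\mathcal Q(\varepsilon)|\le e^{Cm}\varepsilon^{-d/s}$.*

Proof : Consider first one cell $\mathcal H_i$. Let $E_j$ consist of the piecewise polynomials of degree $\ell$ on the cubes of side $2^{-j}/\lceil m^{1/d}\rceil$, so that we may take $M\le Cm$. For $\lambda\in\mathcal H_i$, the function $\lambda-\lambda_i$ has sup norm at most $\varepsilon_T$. By Taylor's formula it lies within $C\varepsilon_T2^{-js}$ of $E_j$. Telescoping gives $\lambda-\lambda_i\in C_0\varepsilon_T\mathcal K$ for a constant $C_0$.

Define $F(u)=p_{\lambda_i+C_0\varepsilon_Tu}/p_{\lambda_i}\in L^4(p_{\lambda_i}\pi)$. This map is holomorphic for each $\omega$, and bounded on bounded sets by (5), hence entire. By (5) we may take $B=e^{Cm}$.

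For $G,G'$ carried by $\mathcal H_i$, the ratios $U=p_G/p_{\lambda_i}$ and $U'=p_{G'}/p_{\lambda_i}$ belong to $\overline{\mathrm{conv}}\,F(\mathcal K)$. By Lemma 2.1,
$$h_W^2(p_G,p_{G'})\le\mathrm E_{\lambda_i}\frac{W(U-U')^2}U\le\|W\|_4\|U^{-1}\|_4\|U-U'\|_4^2\le e^{Cm}\|U-U'\|_4^2.$$
So Theorem 3.1 proves the claim for the laws carried by one cell. Centres are moved into the set by doubling the radius.

In general write $G=\sum_i w_iG_i$, with $G_i$ carried by $\mathcal H_i$. The function $h_W^2$ is jointly convex and homogeneous of degree one, hence subadditive. Therefore
$$h_W\Big(\sum w_ip_{G_i},\sum w_i'p_{G_i'}\Big)\le\max_ih_W(p_{G_i},p_{G_i'})+C\Big(\sum_i(\sqrt{w_i}-\sqrt{w_i'})^2\Big)^{1/2}.$$
Covering each $p_{G_i}$, and the unit vector $(\sqrt{w_i})$, costs at most $K(e^{Cm}\varepsilon^{-\gamma}+\log(C/\varepsilon))$. This proves the claim for $\varepsilon\le C$. For larger $\varepsilon$ one point suffices. ■

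We now define the estimators. For each integer $b\ge0$, apply Lemma 2.4 on $A_b=\{b\le|\omega|/T<b+1\}$, with the net $\mathcal Q(\varepsilon_b)$ and $\varepsilon_b=(e^b/n)^{\rho/2}$. Call the result $\widehat q_b$, and put $\widetilde p=\sum_b\widehat q_b\mathbb I_{A_b}$. Let $\widehat f=f[\widetilde p]$. Let $\widehat p$ and $\widehat p_x$ be $\widetilde p$ and $\widetilde p(\cdot+\delta_x)$, normalized to have integral one.

**Theorem 3.3** *Under* **(A1)**-**(A3)**, *for all $n,T\ge1$,*
$$\mathrm E\Big[\|\widehat f-f_G\|_\nu^2+h^2(\widehat p,p_G)+\int_{\mathbf S}h^2(\widehat p_x,p_{G,x})\,dx\Big]\le e^{Cm}\Big(n^{-\rho}+\inf_{l\ge1}\Big(\frac ln+\alpha_l\Big)\Big).$$

Proof : Put $w=1+|\omega|/T\le W$. By Lemma 2.3, (4) and the inequality $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|v\|$, each of the three losses is at most $Ch_w^2(\widetilde p,p_G)$.

The density $\overline p$ is itself a mixture over $\mathcal H$, and $h_{A_b}^2\le e^{-b}h_W^2$. Lemma 2.4 and Corollary 3.2 give
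$$\mathrm E\,h_w^2(\widetilde p,\overline p)\le C\sum_b(b+2)\Big(e^{-b}\varepsilon_b^2+\frac{e^{Cm}\varepsilon_b^{-\gamma}}n\Big)\le e^{Cm}n^{-\rho}\sum_b(b+2)e^{-b(1-\rho)}.$$

It remains to compare $\overline p$ with $p_G$. Let $\mathcal F_t=\sigma(\Lambda_i,\ i\le t)$, and write $\overline p-p_G=X+X'$, where
$$X=\frac1n\sum_{t=1}^n\big(p_{\Lambda_t}-\mathrm E(p_{\Lambda_t}|\mathcal F_{t-l})\big),\qquad X'=\frac1n\sum_{t=1}^n\big(\mathrm E(p_{\Lambda_t}|\mathcal F_{t-l})-p_G\big).$$
Pointwise,
$$(\sqrt{\overline p}-\sqrt{p_G})^2\le\min\big\{(X+X')^2/p_G,\ |X+X'|\big\}\le4X^2/p_G+2|X'|.$$
Terms of $X$ at distance at least $l$ are orthogonal. Using $p_G\ge w_ip_{G_i}$ and Lemma 2.1,
$$\mathrm E\int\frac{WX^2}{p_G}\,d\pi\le\frac{2l}n\sum_{i:\,w_i>0}\ \sup_{\lambda\in\mathcal H_i}\int\frac{Wp_\lambda^2}{p_{G_i}}\,d\pi\le e^{Cm}\frac ln.$$

For $X'$ we work in the Hilbert space $L^2((W/p^\circ)\,\pi)$, where $\|p_\lambda\|\le e^{Cm}$. Apply Lemma 2.2 to $p_{\Lambda_t}$ and the unit vector in the direction of $\mathrm E(p_{\Lambda_t}|\mathcal F_{t-l})-p_G$. This gives $\mathrm E\|X'\|\le e^{Cm}\alpha_l$. Finally, $\int W|X'|\,d\pi\le C\|X'\|$ by the Cauchy-Schwarz inequality. ■

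## 4 The critical sample size

Write $\Gamma=\Gamma_T$. For $(\Lambda,N)$ generated under $G$, put
$$Y_G=\log\big(p_\Lambda(N)/p_G(N)\big),$$
so that $\mathrm EY_G=\mathcal I(G)$. The threshold is sharp because $Y_G$ can exceed $\Gamma$ only by an amount of order $\sqrt m$. Bounding information densities through a Poincaré inequality is an idea found in Polyanskiy, Verdú [17]. Its direct use here would give $\sqrt T$, which may be larger than $\Gamma$ itself, so we also need the concentration of a posterior law.

**Lemma 4.1** *For every $G$ and every $r\ge1$, $\|(Y_G-\Gamma)_+\|_r\le C_r\sqrt m$.*

Proof : The functional $\mathcal I$ is continuous on the weakly compact set of laws on $\mathcal H$, so it has a maximizer $G^*$. Write $p^*=p_{G^*}$ and $f^*=f_{G^*}$. Differentiating in the direction $\delta_\lambda-G^*$ gives the classical condition (see Kemperman [13])
$$D(p_\lambda\|p^*)\le\Gamma,\qquad\lambda\in\mathcal H.\tag{11}$$
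Fix $\lambda$ and work under $p_\lambda$. Put $Y=\log(p_\lambda/p^*)(N)$ and $X=Y-\mathrm E_\lambda Y$.

Decompose $p^*=\sum w_iq_i$ according to the cells of positive $G^*$-measure, and let $\Pi_i=w_iq_i/p^*$ be the posterior weights. By Hölder's inequality, Lemma 2.1 and (6),
$$\mathrm E_\lambda(q_i/p_\lambda)^{2/3}\le\Big(\int \frac{q_i^2}{p_{\lambda_i}}\,d\pi\Big)^{1/3}\Big(\int\sqrt{p_{\lambda_i}p_\lambda}\,d\pi\Big)^{2/3}\le e^{Cm-c_0T\|\lambda-\lambda_i\|_2^2}$$
for a constant $c_0>0$. Hence
$$Z=\max_i\Big(\tfrac23\log(q_i/p_\lambda)+c_0T\|\lambda-\lambda_i\|_2^2\Big)$$
satisfies $\mathrm E_\lambda e^Z\le e^{Cm}$, and so $\|Z_+\|_r\le C_rm$.

Since $\sum\Pi_i\log(q_i/p^*)=\sum\Pi_i\log(\Pi_i/w_i)\ge0$, averaging with the weights $\Pi_i$ gives
$$c_0T\sum_i\Pi_i\|\lambda-\lambda_i\|_2^2\le Z+\tfrac23Y.$$
Now $f^*$ is the posterior mean, the cells have diameter at most $\varepsilon_T$, and $\mathrm E_\lambda Y\le\Gamma\le Cm$. It follows that
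$$T\|f^*(\cdot,N)-\lambda\|_2^2\le C(m+Z_++|X|).\tag{12}$$

Adding a point $x$ to $N$ changes $X$ by $\log(\lambda(x)/f^*(x,N))$, whose absolute value is at most $L|\lambda(x)-f^*(x,N)|\le L^2$. Apply (7) to $X^r$, for $r=1,2,4,\dots$ With $y=\|X\|_{2r}<\infty$, inequality (12) and Hölder's inequality give
$$y^{2r}\le(\mathrm E_\lambda X^r)^2+C_r(y+1)^{2r-2}(m+y).$$
Starting from $\mathrm E_\lambda X=0$, induction yields $\|X\|_{2r}\le C_r\sqrt m$. By (11), $(Y-\Gamma)_+\le|X|$, and these bounds are uniform in $\lambda$.

Finally,
$$Y_G=\log(p_\Lambda/p^*)(N)+\log(p^*/p_G)(N).$$
By Markov's inequality, the last term exceeds $t$ with probability at most $e^{-t}$. This proves the lemma. ■

For independent intensities, the first inequality of the next lemma is the soft covering bound of resolvability theory [10]. We extend it to strong mixing without coupling. The tool is the Hilbertian nature of the increments of $x\log x$, known for the Jensen-Shannon divergence from Fuglede, Topsøe [8].

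**Lemma 4.2** *Assume* **(A1)** *and fix $l\ge1$. Put*
$$V_k=2^{-k}\sum_{t=1}^{2^k}p_{\Lambda_{tl}},\qquad D_k=\mathrm E\,D(V_k\|p_G),\qquad e_k=\mathrm E\|V_k-p_G\|_{L^1(\pi)}.$$
*Then $e_k$ is nonincreasing, and*
$$D_k\le\mathrm E\log(1+2^{-k}e^{Y_G})+7k\alpha_l,\qquad e_k^2/8\le D_k-D_{k+1}+7\alpha_l.$$

Proof : Monotonicity follows from convexity and stationarity. Let $\phi(x)=x\log x$. For nonnegative functions $U,U',w$ on $\mathcal N$, put
$$\begin{aligned}
Q_w(U,U')&=\int\big[\phi(w+U+U')-\phi(w+U)-\phi(w+U')+\phi(w)\big]d\pi\\
&=\int\!\!\int_0^\infty e^{-zw}(1-e^{-zU})(1-e^{-zU'})\frac{dz}{z^2}\,d\pi .
\end{aligned}$$
The second form comes from $\phi''(x)=\int_0^\infty e^{-zx}dz$. It shows that $Q_w$ is the inner product of a function of $U$ and the same function of $U'$. Moreover,
$$Q_w(U,U)\le Q_0(U,U)=2\log2\int U\,d\pi.$$
Let $U,U'$ be the two halves of the sum $2^{j+1}V_{j+1}$, and let $U^*$ be an independent copy of $U'$. For every fixed $w$, Lemma 2.2 gives
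$$|\mathrm EQ_w(U,U')-\mathrm EQ_w(U,U^*)|\le14\cdot2^j\alpha_l.\tag{13}$$

Let $S_j$ be the sum of $2^{k-j}$ independent copies of $2^jV_j$. We pass from $S_{j+1}$ to $S_j$ by making the two halves of each copy independent, one copy at a time. At each step we condition on the sum $w$ of the other copies and apply (13). There are $2^{k-j-1}$ steps, so $\mathrm E\int\phi(S_{j+1})\,d\pi$ and $\mathrm E\int\phi(S_j)\,d\pi$ differ by at most $7\cdot2^k\alpha_l$. Since $\mathrm ES_j=2^kp_G$ for all $j$,
$$D_k\le\mathrm E\,D(2^{-k}S_0\|p_G)+7k\alpha_l.$$
By symmetry, and Jensen's inequality over all the terms of $S_0$ but one, the first term on the right is at most $\mathrm E\int p_\Lambda\log(1+2^{-k}p_\Lambda/p_G)\,d\pi$. This is the first inequality.

Now write $V_{k+1}=(V+V')/2$, with $V=V_k$. Then $D_k-D_{k+1}$ is the mean of
$$\log2-\tfrac12Q_0(V,V')=\tfrac12D\big(V\,\big\|\,\tfrac{V+V'}2\big)+\tfrac12D\big(V'\,\big\|\,\tfrac{V+V'}2\big).$$
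By (13), replacing $V'$ by an independent copy $V^*$ changes this mean by at most $7\alpha_l$. After the replacement, the inequalities of Pinsker and Jensen bound it below by $\frac18\mathrm E\|V-V^*\|_1^2\ge e_k^2/8$. ■

**Theorem 4.3** *Consider the models* **(A1)**-**(A3)**. *Fix $\theta\in(0,1)$ and let $T\to\infty$, with $n=n(T)$.*

*a) If $\log n\le(1-\theta)\Gamma_T$, then $R_p\to2$ and $\liminf T^\rho R_f\ge c\,\theta^2$. This holds even if $a_l=0$ for all $l$.*

*b) If $\log n\ge(1+\theta)\Gamma_T$, then $R_p\to0$. If moreover $a_l=O(l^{-\beta})$ for some $\beta>0$, then $R_p+R_f=O(T^{-r})$ for every $r$.*

Proof : Recall from Lemma 2.5 that $\Gamma\asymp m$ for large $T$.

*Part a): a family of priors.* Let $\lambda$ have law $G^*$. Independently, let $g=\sum\sigma_I\varphi_I$ be the sum of the bumps on $\mathbf S_1$ with independent uniform signs. For $0\le u\le1/2$, let $G_u$ be the law of
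$$\Lambda^u=(1-u)\lambda+u(1+g)\in\mathcal H.$$
Write $f_u=f_{G_u}(\cdot,N)$, where $N$ has intensity $T\Lambda^u$. We differentiate
$$\mathcal I(G_u)=T\,\mathrm E\int(\Lambda^u\log\Lambda^u-\Lambda^u+1)\,dx-\int p_{G_u}\log p_{G_u}\,d\pi$$
and apply the Mecke formula to the second term. This gives a relation of the type studied by Guo, Shamai, Verdú [9]:
$$\frac d{du}\mathcal I(G_u)=\frac T{1-u}\,\mathrm E\int(1+g-\Lambda^u)\log\frac{\Lambda^u}{f_u}\,dx.$$
Substitute
$$1+g-\Lambda^u=(1-f_u)+(f_u-\Lambda^u)+g,\qquad \log\frac{\Lambda^u}{f_u}=\frac{\Lambda^u-f_u}{f_u}+O\big((\Lambda^u-f_u)^2\big).$$
The term $(1-f_u)(\Lambda^u-f_u)/f_u$ has mean zero by (1). So the derivative is bounded in absolute value by $CT\,\mathrm E(\|\Lambda^u-f_u\|_2^2+\|g\|_2^2)$, which is at most $Cm$ by (8). Therefore $\mathrm EY_{G_u}\ge\Gamma-Cum$.

By Lemma 4.1, $\mathrm E(\Gamma-Y_{G_u})_+\le Cum+C\sqrt m$. Markov's inequality gives
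$$\mathrm P\big(Y_{G_u}\le(1-\theta/2)\Gamma\big)\le Cu/\theta+o(1).\tag{14}$$

Let $k=\lceil ne^{\theta\Gamma/4}\rceil$, so that
$$n/k\to0,\qquad ke^{-(1-\theta/2)\Gamma}\le2e^{-\theta\Gamma/4}.\tag{15}$$
Draw $\lambda^1,\dots,\lambda^k$ independently from $G_u$, and let $G$ be their empirical law. Generate an independent sample from $p_G$ by drawing $n$ uniform indices. It suffices to bound below the risks averaged over this random $G$. Given the indices, the unused $\lambda^t$ are independent of the sample.

*Part a): the law.* Take $u=0$. Let $B$ be the union, over the unused $t$, of the sets $\{p_{\lambda^t}>e^{(1-\theta/2)\Gamma}p^*\}$. By Markov's inequality, a fixed $\omega$ belongs to any one of these sets with probability at most $e^{-(1-\theta/2)\Gamma}$. So (15) gives $\mathrm E\int_B\widehat p\,d\pi\to0$, uniformly over estimators $\widehat p$. On the other hand, (14) and (15) give $\mathrm E\int_{B^c}p_G\,d\pi\to0$. Since
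$$\int\sqrt{\widehat p\,p_G}\,d\pi\le\Big(\int_B\widehat p\,d\pi\Big)^{1/2}+\Big(\int_{B^c}p_G\,d\pi\Big)^{1/2},$$
we obtain $R_p\to2$.

*Part a): the derivative.* Take $u=c\theta$, with $c$ small. Draw a further index $t_0$, put $\Lambda=\lambda^{t_0}$, and draw $N$ from $p_\Lambda$. By (1),
$$\|f_G(\cdot,N)-\Lambda\|_\infty\le L\sum_{t\ne t_0}p_{\lambda^t}(N)/p_\Lambda(N).$$
Given $(t_0,\Lambda,N)$, the right side has mean at most $Lke^{-Y_{G_u}}$. By (14) and (15), it is at most $e^{-\theta\Gamma/8}=o(\varepsilon_T)$ with probability at least $3/4-o(1)$.

We show that no estimator $\widehat f$ comes this close to $\Lambda$. With probability tending to one, $t_0$ is unused. Condition on this event, on the sample, and on the component $\lambda$ of $\Lambda$. Then $\Lambda=\lambda'+u\sum\sigma_I\varphi_I$, where $\lambda'=(1-u)\lambda+u$ and the $M\asymp m$ signs are uniform. Let $\mathcal E$ be the event that
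$$\sigma_I\langle\widehat f(\cdot,N)-\lambda',\varphi_I\rangle>0\quad\text{for more than }3M/4\text{ bumps}.$$
If $N$ were drawn from $p_{\lambda'}$, independently of the signs, Hoeffding's inequality would give $\mathcal E$ probability at most $e^{-M/8}$. By the Cauchy-Schwarz inequality and (5), its true probability is at most $e^{-M/16+Cu^2m}$. This tends to zero for small $c$. Outside $\mathcal E$, Bessel's inequality gives
$$\|\widehat f(\cdot,N)-\Lambda\|_2^2\ge cu^2m/T=cu^2T^{-\rho}.$$
Thus, for large $T$, $\|\widehat f(\cdot,N)-f_G(\cdot,N)\|_2^2\ge c\theta^2T^{-\rho}$ with probability at least $1/2$. This proves a).

*Part b): estimation of $\overline p$.* Put $k_0=\lceil(1+\theta/4)\Gamma/\log2\rceil$ and
$$\delta_T=\sup_G\mathrm E\log(1+2^{-k_0}e^{Y_G}).$$
Split this expectation according to whether $Y_G-\Gamma\le\theta\Gamma/8$. Lemma 4.1 shows that $\delta_T\le e^{-\theta\Gamma/8}+C_{r,\theta}\,m^{1-r/2}$ for every $r\ge1$. So $\delta_T$ is smaller than every power of $1/T$.

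Apply Lemma 4.2 to independent intensities, and use $h^2\le D$. It follows that every mixture over $\mathcal H$ lies within squared Hellinger distance $\delta_T$ of an average of $2^{k_0}$ Poisson densities. Fix $r\ge1$ and move their intensities to a $T^{-r}$-net of $\mathcal H$. By (6) and convexity, the squared Hellinger distance moved is at most $CT^{1-2r}$. The family $\mathcal Q$ of all the resulting averages satisfies
$$\log|\mathcal Q|/n\le C2^{k_0}T^{r\gamma}/n=O(T^{-r}).$$
Lemma 2.4 gives an estimator with $\mathrm E\,h^2(\widehat q,\overline p)=O(T^{-r})$.

*Part b): comparison of $\overline p$ and $p_G$.* Split $\{1,\dots,n\}$ into arithmetic progressions of step $l$ and length $2^k$, leaving fewer than $l2^k$ indices. Then
$$\mathrm E\,h^2(\overline p,p_G)\le\mathrm E\|\overline p-p_G\|_1\le e_k+2l2^k/n.\tag{16}$$
Fix $l$ and take $k_1=\lceil(1+\theta/2)\Gamma/\log2\rceil$. Sum the second inequality of Lemma 4.2 over $k_0\le k<k_1$, and bound $D_{k_0}$ by the first. This gives
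$$e_{k_1}^2\le\frac{8(\delta_T+7k_1a_l)}{k_1-k_0}\le\frac{Ca_l}\theta+o(1).$$
Also $l2^{k_1}/n\to0$. Letting $T\to\infty$ and then $l\to\infty$ in (16) proves that $R_p\to0$.

If $a_l=O(l^{-\beta})$, take instead $k=k_0$ and $l=\lceil e^{\theta\Gamma/2}\rceil$. By Pinsker's inequality, $e_{k_0}^2\le2(\delta_T+7k_0a_l)$. So (16) is smaller than every power of $1/T$, and $\mathrm E\,h^2(\widehat q,p_G)=O(T^{-r})$. Lemma 2.3 and the Cauchy-Schwarz inequality give
$$\|f[\widehat q]-f_G\|_\nu^2\le C\,h(\widehat q,p_G)\Big(\int W^2(\widehat q+p_G)\,d\pi\Big)^{1/2}\le C\,h(\widehat q,p_G).$$
As $r$ is arbitrary, b) follows. ■

## 5 Optimality of the rates

We finally show that the exponential factor in Theorem 3.3 is present for every sample size.

**Theorem 5.1** *Consider the models* **(A1)**-**(A3)** *with $a_l\le A\,l^{-2s/d}$. There are $c=c(d,s,L)>0$ and $C=C(d,s,L,A)$ such that, for all $n,T\ge1$, each of $R_p$ and $T^\rho R_f$ lies between*
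$$c\min\{1,e^{cm}n^{-\rho}\}\quad\text{and}\quad C\min\{1,e^{Cm}n^{-\rho}\}.$$

Proof : For the upper bounds, take $l=\lceil n^{1-\rho}\rceil$ in Theorem 3.3, and use $R_p\le2$, (8) and $T^\rho\le e^{Cm}$.

For the lower bounds we use independent samples. Take $g_1,\dots,g_J$ from Lemma 2.5. On $\mathbf S_2$ take the bumps of order $\lceil(T(1+n/J))^{1/(2s+d)}\rceil$, and put
$$v=\sum_{I\subset\mathbf S_2}\|\varphi_I\|_2^2\ge cT^{-\rho}\min\{1,J/n\}^\rho.$$
For an array of signs $\sigma=(\sigma_{iI})$, let $G_\sigma$ be uniform on the $J$ functions
$$1+g_i+\sum_{I\subset\mathbf S_2}\sigma_{iI}\varphi_I.$$
Choose $\sigma$ uniformly at random, and let $(\Lambda,N)$ be a new pair drawn under $G_\sigma$.

Given the index $i$ of $\Lambda$, reverse one sign $\sigma_{iI}$. By convexity of $D$, the two laws of $(N_1,\dots,N_n,N)$ have divergence at most
$$C(1+n/J)T\|\varphi_I\|_2^2\le C\kappa^2\le1/2,$$
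if $\kappa$ was fixed small enough. By Pinsker's inequality their total variation distance is at most $1/2$, so every estimator of that sign has mean squared error at least $1/2$. By Bessel's inequality, every $\widehat f$ satisfies
$$\mathrm E\int_{\mathbf S_2}(\widehat f(x,N)-\Lambda(x))^2dx\ge v/2.$$
If $\sigma$ is known, the rule of Lemma 2.5 yields a predictor of $\Lambda$ with error at most $4v/16$ on $\mathbf S_2$. The conditional mean $f_{G_\sigma}$ does at least as well. By orthogonality,
$$\mathrm E\int_{\mathbf S_2}(\widehat f-f_{G_\sigma})^2(x,N)\,dx\ge v/4.\tag{17}$$
Since $J\ge ce^{cm}$, this is the lower bound for $R_f$.

Given an estimator $\widehat p$, apply (17) to the function equal to $f[\widehat p]$ when $|\omega|\le8LT$, and to $1$ otherwise. The second region has probability at most $1/8$, and $\int_{\mathbf S_2}(1-f_{G_\sigma})^2dx\le v$. On the first region we use (9) and (4). This gives $v/4\le C\,\mathrm E\,h^2(\widehat p,p_{G_\sigma})+v/8$, so
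$$R_p\ge cT^{-\rho}\min\{n,J\}^\rho\,n^{-\rho}.\tag{18}$$
If $T$ is large and $\log n\le\Gamma_T/2$, then $R_p\ge1$ by Theorem 4.3 a). In all other cases $\min\{n,J\}\ge ce^{cm}$. As $T$ is a power of $m$, (18) then gives $R_p\ge ce^{cm}n^{-\rho}$. ■

The condition on the mixing coefficients is governed by rare intensities that persist for a long time.

**Proposition 5.2** *Let $a_l=l^{-\beta}$, $\beta>0$. There are constants, depending also on $\beta$, such that $R_p\ge c\,n^{-\beta/(\beta+1)}$ whenever $n\ge2$ and $T\ge C\log n$.*

Proof : Put $t=n^{1/(\beta+1)}$ and $w=c't^{-\beta}$, with $c'$ small. Let $G_0$ be the point mass at the constant function $1$. Let $G_1$ give mass $1-w$ to $1$ and mass $w$ to the constant function $L$.

Under $G_1$, let $(\Lambda_i)$ be the stationary chain which at each step is redrawn from $G_1$ with probability $1/t$, and otherwise keeps its value. Then $\alpha_l\le we^{-l/t}\le l^{-\beta}$. The value $L$ occurs in the sample with probability at most $w(1+n/t)\le1/2$. So the laws of the sample in the two models have total variation distance at most $1/2$.

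For $T\ge C\log n$, the event $\{|\omega|>(1+L)T/2\}$ has probability at most $w/8$ under $p_{G_0}$, and at least $w/2$ under $p_{G_1}$. Thus $h^2(p_{G_0},p_{G_1})\ge w/8$, and the two-point bound (see [20]) concludes. ■

Together with Theorems 3.3 and 5.1, this shows that for $a_l=l^{-\beta}$ and $C\log n\le T=o((\log n)^{1+2s/d})$,
$$R_p=n^{-\min\{2s/(2s+d),\ \beta/(\beta+1)\}+o(1)}.$$
In particular, the upper bound for $R_p$ in Theorem 5.1 fails for every mixing exponent $\beta<2s/d$.
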